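# Tight Regret Bounds for Nudging Agents with Unknown Time Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *action nudges*, one of the two design spaces of Yu and Ho [2022], when the principal does not know the agent's discount function. She meets the same agent in an arbitrary sequence of $N$ known Markov decision processes with fixed horizon $T$ and size bounded by a sufficiently large constant. The agent plans naively, responds without noise, and does not anticipate nudges. Regret is measured in reward net of payments. For a standard agent with an unknown discount factor, regret $O(\log N)$ is achievable. For a hyperbolic agent ($T\ge3$) or a short-sighted agent (lookahead $2\le\tau<T$), again with one unknown parameter, the minimax regret is $\Theta(N^{1/4})$. It is $\Theta(N^{1/3})$ for a quasi-hyperbolic agent with both parameters unknown ($T\ge2$), and $\Theta(N^{(\tau-1)/(2\tau-1)})$ for an arbitrary discount function with lookahead $2\le\tau\le T$.

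## 1 Introduction

A *principal* (she) wants to influence an *agent* (he) who makes a sequence of decisions. At each decision she may offer a payment for taking a particular action. A retailer may show a coupon, for instance, or an assistant may offer points for starting a task. The right offer depends on how the agent weighs the future.

Yu and Ho [2022] show that when these weights are known, optimal nudges can be found by linear programming. They also show that assuming the wrong agent model can forfeit almost all of the payoff (their Lemma 1), and they explore in simulation whether the bias can be inferred from behavior (their Appendix D.2). We ask how closely any principal who must learn the bias can approach the informed optimum.

One might expect the loss to be tiny. If only the hyperbolic parameter is unknown and choices are noiseless, the task resembles a search for one number by posted prices, which has regret $\Theta(\log\log N)$ [Kleinberg and Leighton, 2003]. We show that the loss is polynomial. A time-inconsistent agent may value an action because it opens up a plan that he will later abandon. This makes the action cheaper to induce, yet nothing he does afterwards need reveal it. The principal finds out only by risking her reward.

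**Contributions.** In the model of Section 2, with the horizon and environment size fixed, we obtain the following.

- We prove polynomial lower bounds for both biased models of Yu and Ho, for quasi-hyperbolic discounting, and for general discount functions, in the ranges of horizon and lookahead given in Theorem 1.
- We match each lower bound up to a constant factor.
- We show that the standard agent admits logarithmic regret. Thus models with a single unknown parameter can differ exponentially in the cost of learning it.

### 1.1 Related Work

Incentives for an agent whose preferences are known have been studied in task graphs [Kleinberg and Oren, 2014] and in MDPs [Ben-Porat *et al.*, 2024]. Work on learning to incentivize mostly treats the agent's *rewards* as unknown [Zhang and Parkes, 2008; Reddi and Brunskill, 2012]. The closest protocol is that of Scheid *et al.* [2024], whose agent makes one-step choices. We borrow their two-action probe. Evans *et al.* [2016] infer preferences and biases from observed behavior, without charging for the observations. We know of no earlier minimax rates for nudging under an unknown discount function.

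Our problem is also related to contextual pricing. Liu *et al.* [2021] obtain regret $O(\log\log N)$ for linear valuations in fixed dimension. They also show that their covering-dimension guarantees for general classes do not extend to the pricing loss. Our prices come from a planning problem in which the principal can experiment at every later decision. The lower bounds must survive these experiments, and the $N^{1/4}$ upper bound exploits them.

The counting argument in Lemma 2 follows apple tasting [Helmbold *et al.*, 2000]. Algorithm 1 combines the weight update of Chase and Mehalel [2024] with quantile pricing [Liu *et al.*, 2021] and chaining [Cesa-Bianchi *et al.*, 2017].

## 2 Problem Setting

**Decision-making environment.** An environment is an MDP $W=\langle S,A,P,R^a,R^p,T\rangle$ with an initial distribution. Actions are taken at times $0,\dots,T$. The agent's reward $R^a$ and the principal's reward $R^p$ lie in $[0,1]$. The available actions may depend on the state, and $|S|,|A|\le m$. A *point* is a pair $x=(s,t)$, and $x'$ denotes its random successor.

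**Agent decision-making policy.** A discount function satisfies $1=d(0)\ge d(1)\ge\dots\ge d(T)\ge0$. A *plan* from $x$ is a deterministic Markov policy for the remaining steps. Its *stream* is the vector $y$ in which $y_i$ is the agent's expected reward $i$ steps after $x$, taken to be zero beyond the horizon. As in Yu and Ho [2022], the agent naively expects to follow the plan he currently likes best:
$$Q_d(x,a)=R^a(x,a)+\max_y\sum_{i=1}^T d(i)y_i. \tag{1}$$
The maximum is over streams of plans beginning with $a$. We call $Q_d(x,a)-Q_d(x,b)$ a *Q-difference* at $x$.

**Design space of the principal.** At $x$, the principal posts payments $c(a)\ge0$ and an order for breaking ties. The agent takes an action maximizing $Q_d(x,a)+c(a)$ and is paid for that action. The least payment that induces $a$ is
$$\Delta_d(x,a)=\max_b Q_d(x,b)-Q_d(x,a).$$
The principal's payoff is her reward minus her payments. If she knows $d$, her optimal expected payoff is
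$$U_d(W)=\max_\pi\ \mathbb E_\pi\sum_{t=0}^T\big[R^p(x_t,a_t)-\Delta_d(x_t,a_t)\big].$$
This is the nudge program (6) of Yu and Ho with spending moved into the objective. We return to budgets in Section 3.1.

**Unknown bias.** The principal knows $N,T,m$ and a family $\mathcal D$ containing $d$. Before episode $n$ she is shown $W_n$, and she observes all states and actions. With $Z_n$ denoting her realized payoff, the minimax regret is
$$\mathrm{Reg}_N(\mathcal D)=\inf_{\text{strategies}}\ \sup_{d\in\mathcal D,\ W_1,\dots,W_N}\mathbb E\sum_{n=1}^N\big[U_d(W_n)-Z_n\big].$$
Strategies may be randomized, and their running time is unrestricted. Implicit constants may depend on $T$, $m$ and $\mathcal D$.

## 3 Lower Bounds and Algorithms

We first state the main result. Its lower bounds follow from Lemmas 2–4, and its upper bounds from Theorems 7 and 8. Proofs are in the appendix.

**Theorem 1.** *Fix $T\ge1$ and $m\ge8T$. As $N\to\infty$, the following bounds hold.*

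| Agent model | $d(i)$ for $i\ge1$ | Unknown | Range | $\mathrm{Reg}_N$ |
|---|---|---|---|---|
| Standard | $\gamma^i$ | $\gamma\in(0,1]$ | any $T$ | $O(\log N)$ |
| Hyperbolic | $1/(1+ki)$ | $k>0$ | $T\ge3$ | $\Theta(N^{1/4})$ |
| Short-sighted | $\gamma^i\mathbf 1\{i\le\tau\}$ | $\gamma\in(0,1]$ | $2\le\tau<T$ | $\Theta(N^{1/4})$ |
| Quasi-hyperbolic | $\beta\gamma^i$ | $\beta,\gamma\in(0,1]$ | $T\ge2$ | $\Theta(N^{1/3})$ |
| General | zero for $i>\tau$ | $d(1),\dots,d(\tau)$ | $2\le\tau\le T$ | $\Theta(N^{\frac{\tau-1}{2\tau-1}})$ |

### 3.1 Lower bounds

Our environments start with a choice between *accept* and *decline*. The principal earns $1$ from a *goal* action, which can be taken at most once, and earns nothing otherwise. Declining forfeits the goal. An agent who accepts and receives no further nudge is certain to take the goal action. An episode *fails* if the goal is missed.

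Let $M\ge4$ and $0<\varepsilon\le1/2$. Discount functions $d_1,\dots,d_M$ and such environments $W^1,\dots,W^M$ form an *$(M,\varepsilon)$-hard family* if some points at times $t\ge1$ can be marked *exposed* so that the following hold in each $W^j$.

1. At the start, $Q_{d_i}(\text{decline})-Q_{d_i}(\text{accept})=\frac12-\varepsilon\mathbf 1\{i=j\}$.
2. At every reachable, unexposed point with $t\ge1$, the Q-differences do not depend on $i$.
3. However actions are chosen, $\Pr[\text{an exposed point is visited}]\le\Pr[\text{failure}]/M$.

**Lemma 2.** *If $\mathcal D$ admits an $(M,\varepsilon)$-hard family, then*
$$\mathrm{Reg}_N(\mathcal D)\ge\tfrac12\min\big\{\tfrac12\lfloor M/4\rfloor,\ \varepsilon\lfloor N/M\rfloor\big\}.$$
*This holds even if the principal sees all $N$ environments in advance.*

**Lemma 3.** *For all large $M$, the hyperbolic model with $T\ge3$ and the short-sighted model with $2\le\tau<T$ admit hard families with $\varepsilon=\Omega(M^{-2})$.*

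**Lemma 4.** *For all small $\eta>0$, the general model with $2\le\tau\le T$ admits a hard family of deterministic environments with $M=\Theta(\eta^{1-\tau})$ and $\varepsilon=\Theta(\eta)$. The quasi-hyperbolic model with $T\ge2$ admits one with the parameters of the case $\tau=2$.*

Both constructions use at most $8T$ states and three actions per state. Taking $M=\lceil N^{1/4}\rceil$ in Lemma 3 and $\eta=N^{-1/(2\tau-1)}$ in Lemma 4 gives the lower bounds of Theorem 1.

**Discussion.** The bounds also apply under a budget. Suppose that $M$ divides $N$ and the environments appear cyclically. An informed principal collects all $N$ goals for $B=N/2-\varepsilon N/M$, whichever $d_i$ is true. Regret then equals expected missed goals plus expected spending minus $B$. Hence a learner whose expected spending is at most $B$ for every $d_i$ loses at least the amount in Lemma 2 in expected reward for some $d_i$.

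### 3.2 Matching algorithms

**Probes.** Let $|\zeta|\le T+1$. If the principal offers $2T+3-\zeta$ for $a$ and $2T+3$ for $b$, the agent takes one of these two actions. Choosing $a$ certifies $Q_d(x,a)-Q_d(x,b)\ge\zeta$, and choosing $b$ certifies the reverse weak inequality. Such a *probe* costs $O(1)$. The principal can also force any action by offering $T+2$.

**Pricing from forecasts.** All our algorithms share one subroutine. Fix $F\ge2$, a constant $C_0$, and $J=\lceil\log_2F\rceil$. For each *level* $j=0,\dots,J$, let $E_j$ be a set of at most $F2^{C_0j}$ *forecasters*. Before each episode the subroutine receives the following, which may depend on the history:

- a set $X$ of *exceptional* points;
- numbers $L(x)\ge0$ with $\mathbb E_\pi\sum_tL(x_t)\le\Lambda$ for every policy $\pi$;
- a forecast $f_e(x,a)$ from each forecaster $e$.

We assume that each level has a fixed, unknown forecaster $e_j^*$ that always satisfies
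$$|f_{e_j^*}(x,a)-\Delta_d(x,a)|\le2^{-j}L(x)\qquad\text{for all }x\notin X\text{ and all }a. \tag{2}$$

**Algorithm 1** (Multi-level quantile pricing). Give each forecaster weight $1$. Set $p_j=2^{j/2}/F\le1$ and $\alpha_j=1/(m^2(T+1)p_jN)$. In each episode:

1. Let $\Omega_j$ be the total weight at level $j$. Let $q_j(x,a)$ be the least $q$ such that the level-$j$ forecasters with $f_e(x,a)\le q$ have weight at least $p_j\Omega_j$.
2. Set $c(x,a)=\max\{0,\min_j[q_j(x,a)+2^{-j}L(x)]\}$ outside $X$, and $c=0$ on $X$. Compute an optimal policy for the reward $R^p-c$.
3. Offer $c(x,a)$ for each planned action $a$, giving it priority in ties. Stop at the first refusal or exceptional point. In the latter case, make one probe chosen by the calling algorithm.
4. After a refusal at $(x,a)$, take a level $j$ attaining the minimum in step 2. Delete its forecasters with $f_e(x,a)\le q_j(x,a)$.
5. Call a level-$j$ forecaster *low* if $f_e(x,a)<q_j(x,a)$ for some $x\notin X$ and some $a$. Multiply the weight of each surviving low forecaster by $1+\alpha_j$.

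**Lemma 5.** *Under these assumptions, regret $O(F+N\Lambda/F+\mathbb E[\text{number of probes}])$ is achievable over at most $N$ episodes. The episodes may be selected adaptively, each before it begins.*

**One unknown parameter.** Put $\theta=\gamma$ in the standard and short-sighted models, and $\theta=1/(1+k)$ in the hyperbolic model. Put $\tau=T$ when there is no truncation. The functions $d_\theta(i)$ are rational, with derivatives bounded by $T$ on $[0,1]$. Moreover, $1,d_\theta(1),\dots,d_\theta(\tau)$ are linearly independent on every open interval, because they are distinct monomials or have distinct poles as functions of $k$.

Fix an environment. The values $\sum_i d_\theta(i)y_i$ of two plans from the same point differ by a rational function of bounded degree, and there are boundedly many such pairs. Cut $(0,1)$ at the isolated zeros of these differences and of their derivatives. This leaves at most $n_0=O(1)$ open intervals, called *pieces*. On a piece, the ranking of plans is fixed and each Q-difference is constant or strictly monotone.

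The principal maintains a set $H\ni\theta$, initially $[0,1]$. In each episode, let $I$ be a piece maximizing the length $|I\cap H|$. Call a point *revealing* if one of its Q-differences is nonconstant on $I$. At such a point, she can probe at the value that this difference takes at a median of $I\cap H$. The answer excludes an open interval containing half of $I\cap H$.

A *cut* is the removal from $H$ of an open interval holding at least a $1/(2n_0)$ fraction of its length. After $i$ cuts, $H$ consists of at most $i+1$ intervals of total length at most $\mu^i$, where $\mu=1-1/(2n_0)$.

Let $\rho(x)$ be the largest probability, over all plans from $x$, of visiting a revealing point, counting $x$ itself. The next lemma says that when the parameter is hard to probe, prices depend on it only weakly, even outside $I$.

**Lemma 6.** *In these three models, $\theta\mapsto\Delta_{d_\theta}(x,a)$ is $O(\rho(x))$-Lipschitz on $[0,1]$.*

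**Theorem 7.** *Regret $O(N^{1/4})$ is achievable in the hyperbolic and short-sighted models. Regret $O(\log N)$ is achievable in the standard model.*

**Several unknown parameters.** Write $(d(1),\dots,d(T))=\lambda u$, with *scale* $\lambda\in[0,T]$ and *shape* $u$ in the probability simplex. If $\lambda=0$, assign any shape. Only the set of shapes enters the next bound.

**Theorem 8.** *Let $D>0$. Suppose that for every $h\in(0,1]$, the shapes of $\mathcal D$ can be covered by $O(h^{-D})$ balls of $\ell_1$-radius $h$. Then $\mathrm{Reg}_N(\mathcal D)=O(N^{D/(2D+1)})$.*

For the general model, $D=\tau-1$. Quasi-hyperbolic shapes are proportional to $(1,\gamma,\dots,\gamma^{T-1})$ and form a Lipschitz curve, so $D=1$. This completes Theorem 1.

## 4 Conclusion

For the biased models in Theorem 1, the assumption that the bias is known can be dropped only at a polynomial cost, whose order we have determined. We have not determined the exact rate for the standard agent. Our constants can grow exponentially with $T$ and $m$, and their correct order is open. Other questions include noisy responses and the corresponding problem for reward modification.

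## A Omitted Proofs

### A.1 Proof of Lemma 2

Present $W^1,\dots,W^M$ cyclically. We have $U_{d_i}(W^j)=\frac12+\varepsilon\mathbf 1\{i=j\}$. A successful episode requires paying for acceptance, and a failed one has payoff at most zero. Thus realized regret is nonnegative in every episode, and at least $1/2$ in a failed one.

Define a fictitious *null agent*. His initial Q-difference is $1/2$ in every environment. At later unexposed points he has the common Q-differences, and at exposed points he acts as $d_1$ does. Run the principal's strategy against him, stopping after $K=\lfloor M/4\rfloor$ failed episodes or after episode $N$, whichever comes first.

Summing condition 3 over the episodes of this run shows that an exposed point is visited with probability at most $K/M\le1/4$. Draw $i$ uniformly and independently of the run. At most $K$ environments have a failure in the run. So with probability at least $1/2$, the run visits no exposed point and has no failure in $W^i$.

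On this event, agent $d_i$ produces the same run when the same randomness is used. Indeed, the only visited points where his Q-differences differ from the null agent's are the starts of $W^i$. There the null agent accepted, and $d_i$ is strictly more willing to accept.

If the run has $K$ failures, its regret is at least $K/2$. Otherwise it lasts $N$ episodes. Each of the at least $\lfloor N/M\rfloor$ episodes of $W^i$ then includes a payment of at least $1/2$, and so has regret at least $\varepsilon$. Averaging over $i$ proves the lemma. ∎

### A.2 Proof of Lemma 3

We first choose a time $t_0$ with $1\le t_0\le T-2$, two reward pairs $w,w'\in[0,1]^2$, and a compact parameter interval. On this interval we require
$$d(1)w_1+d(2)w_2\ge d(1)w'_1+d(2)w'_2, \tag{3}$$
and we require the continuous function
$$\xi=\frac{d(t_0+1)(w'_1-w_1)+d(t_0+2)(w'_2-w_2)}{d(t_0)}$$
to be nonconstant with values in $(0,1)$.

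- *Hyperbolic.* Take $t_0=1$, $w=(7/10,0)$ and $w'=(0,1)$. At $k=1$, inequality (3) is strict and $\xi=1/30$. As a rational function of $k$, $\xi$ has a pole at $-1/3$, so it is nonconstant on every interval. A small interval around $k=1$ works.
- *Short-sighted.* Take $t_0=\tau-1$, $w=(0,1)$, $w'=(1/2,0)$ and $\gamma\in[1/2,1]$. Then (3) reads $\gamma^2\ge\gamma/2$, and $\xi=\gamma/2$.

Choose $d_1,\dots,d_M$ from this interval whose values $\xi_1,\dots,\xi_M$ are pairwise at least $2\eta$ apart, with $\eta=\Theta(1/M)$. For large $M$ we have $\eta<\min_i\xi_i/2$. Put
$$\varepsilon=\frac{\eta}{M}\min_i d_i(t_0)=\Omega(M^{-2}),\qquad \eta_j=\frac{M\varepsilon}{d_j(t_0)}\le\eta.$$

**The environment $W^j$.** Declining gives the agent $1/2$, and accepting gives him $0$. Each leads, through states with one action and no reward, to its own state at time $t_0$. The actions there are as follows.

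| Action | Agent's reward | Probability of *fixed* | Probability of *free* |
|---|---|---|---|
| early | $\xi_j/M$ | $1/M$ | $0$ |
| late | $0$ | $0$ | $1/M$ |
| middle (only after accepting) | $(\xi_j/2+\eta_j)/M$ | $1/(2M)$ | $1/(2M)$ |

The remaining probability goes to a sink with no reward. From the state *fixed*, the agent receives $w$ at times $t_0+1$ and $t_0+2$. From the state *free*, he chooses between $w$ and $w'$. Both then lead to the sink. The goal is *early* after accepting, and only *free* is exposed.

**Verification.** Condition 3 holds because *free* is reached with probability at most $1/M$, and only through an action that forfeits the goal.

By (3), the agent at time $t_0$ values *fixed* and *free* equally. Every action reaches these two states with total probability $1/M$, so his Q-differences are the differences of immediate rewards. This proves condition 2. It also shows that he strictly prefers *early*.

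At time $0$, agent $d_i$ values *free* above *fixed* by $d_i(t_0)\xi_i$. Up to a common additive term, he therefore values early, late and middle at $d_i(t_0)/M$ times
$$\xi_j,\qquad \xi_i,\qquad \tfrac12(\xi_i+\xi_j)+\eta_j,$$
respectively. Access to *middle* is worth
$$\frac{d_i(t_0)}{M}\Big(\eta_j-\tfrac12|\xi_i-\xi_j|\Big)_+=\varepsilon\mathbf 1\{i=j\}.$$
This proves condition 1. ∎

### A.3 Proof of Lemma 4

Let $r_t=(t+1)/(\tau+1)$. For $z=(z_1,\dots,z_{\tau-1})$, put $z_0=r_0$. Define $d_z(t+1)=z_td_z(t)$ for $0\le t<\tau$, and $d_z(t)=0$ for $t>\tau$. By continuity, there are $\kappa>0$ and a cube in $(0,1)^{\tau-1}$ around $(r_1,\dots,r_{\tau-1})$ such that all $z,z'$ in the cube satisfy
$$d_z(\tau)\ge2\kappa,\qquad \sum_t|d_z(t)-d_{z'}(t)|\le\kappa,\qquad z_t-z'_\ell\ge\kappa\quad(0\le\ell<t<\tau). \tag{4}$$
Index the family by a grid of spacing $2\eta\le\kappa$ in this cube. Then $M=\Theta(\eta^{1-\tau})$.

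**The environment $W^z$.** Declining gives the agent $1/2$. Accepting gives him $0$ and is the goal. At each time $t=1,\dots,\tau-1$ he chooses an option, which yields one amount now and one at the next step:
$$\text{early: }(z_t,0),\qquad \text{late: }(0,1),\qquad \text{middle: }(z_t/2+\eta,\ 1/2).$$
Early and late are always available. Middle is available at time $1$ exactly when he accepted, and at later times exactly when he chose it at time $1$. At time $1$, its immediate amount is reduced by the fee
$$b=\frac{\eta}{r_0}\Big(\sum_{t=1}^{\tau-1}d_z(t)-\kappa\Big).$$

His reward at times $1,\dots,\tau$ is half the total amount then due, and later rewards are zero. For small $\eta$, all rewards lie in $[0,1]$. The state records the time, the previous option, and whether middle is available. No point is exposed, so condition 3 is trivial.

**Verification.** Consider agent $d_{z'}$ at a time $t\ge1$. He evaluates the options at time $t+\ell$, for $\ell\ge1$, with relative weight $z'_\ell$ on the second amount. By (4), $z'_\ell\le z_{t+\ell}-2\eta$, so he considers early at least as good as middle. Future access to middle is therefore worthless to him. His Q-differences are the differences of $\frac12(\text{now}+r_0\cdot\text{next})$ among the current options. These do not depend on $z'$, which proves condition 2.

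At time $0$, compare his best continuation that takes middle at time $1$ with his best continuation that does not. The difference is
$$\frac12\Big[r_0\big(\eta-\tfrac12|z_1-z_1'|-b\big)+\sum_{t=2}^{\tau-1}d_{z'}(t)\big(\eta-\tfrac12|z_t-z_t'|\big)_+\Big].$$
By the grid spacing, this is at most
$$\frac\eta2\Big[\sum_{t=1}^{\tau-1}d_{z'}(t)\mathbf 1\{z_t'=z_t\}-\sum_{t=1}^{\tau-1}d_z(t)+\kappa\Big].$$
If $z'=z$, equality holds and the value is $\kappa\eta/2$. Otherwise the first sum omits a term of size at least $2\kappa$, and (4) bounds the bracket by $\kappa-2\kappa+\kappa=0$. Condition 1 thus holds with $\varepsilon=\kappa\eta/2$.

For the quasi-hyperbolic model, take $\tau=2$, $\gamma=z_1$ and $\beta=r_0/z_1<1$. This discount function agrees with $d_z$ at delays $0,1,2$, and no reward occurs after time $2$. ∎

### A.4 Proof of Lemma 5

If $F>N$, never nudging achieves the bound. Otherwise $\alpha_j\le1$, and we use Algorithm 1.

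**Refusals.** A refusal charged to level $j$ implies $\Delta_d(x,a)>q_j(x,a)+2^{-j}L(x)$. By (2), $e_j^*$ is never deleted.

At each $(x,a)$, the forecasters strictly below $q_j(x,a)$ have weight less than $p_j\Omega_j$. There are at most $m^2(T+1)$ such pairs, so step 5 adds at most $\Omega_j/N$ to level $j$. In particular, $\Omega_j\le3|E_j|$ throughout.

Surviving weights are at least $1$. A refusal charged to level $j$ therefore deletes weight at least $\max\{1,p_j\Omega_j\}\ge(1+p_j\Omega_j)/2$. Such an episode multiplies the potential $1+p_j\Omega_j$ by at most $1-p_j/2+1/N$. Any other episode multiplies it by at most $1+1/N$. Since the potential is always at least $1$, level $j$ is charged at most
$$\frac2{p_j}\big(1+\ln(1+p_j|E_j|)\big)=O\big((j+1)2^{-j/2}F\big)$$
refusals. The total over all levels is $O(F)$.

**Low episodes.** Whenever $e_j^*$ is low, its weight is below $p_j\Omega_j\le3\cdot2^{(C_0+1/2)j}$ and is then multiplied by $1+\alpha_j$. It is therefore low in
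$$O((j+1)/\alpha_j)=O\big((j+1)2^{j/2}N/F\big)$$
episodes. At level $0$, induction shows that all surviving weights equal $1$ and $p_0\Omega_0\le1$, so no forecaster there is ever low.

**Planning loss.** Let $\widehat U$ be the optimal value in step 2. If $e_j^*$ is not low, then (2) gives $c(x,a)\le\Delta_d(x,a)+2^{1-j}L(x)$ everywhere. Evaluating the informed principal's policy at the prices $c$ gives $U_d-\widehat U\le2^{1-j}\Lambda$. Using the largest such $j$, we obtain
$$U_d-\widehat U\le2^{1-J}\Lambda+\sum_{j=1}^J2^{2-j}\Lambda\,\mathbf 1\{e_j^*\text{ is low}\}.$$
On every history, these bounds sum to $O(N\Lambda/F)$.

**Execution loss.** Until the first refusal or probe, actions and payments agree with the plan. From then on, the plan earns at most $T+1$, and the principal actually earns at least $-(3T+4)$. Conditional on the past, the expected shortfall from $\widehat U$ is thus $O(\Pr[\text{refusal or probe}])$. Summing over the selected episodes completes the proof. ∎

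### A.5 Proof of Lemma 6

By definition, $\mathbb E[\rho(x')\mid x,a]\le\rho(x)$ for every $a$, where $\rho=0$ at time $T+1$.

A *viewer* at $x=(s,t)$ is a pair $(\theta,\ell)$ with $\theta\in(0,1)$ and $0\le\ell\le\min\{t,\tau\}$. It represents the agent planning for $x$ from $\ell$ steps earlier. The viewer gives coordinate $i$ of a stream the weight $d_\theta(\ell+i)$, and *sees* the coordinates $i\le\tau-\ell$. Its optimal plan is computed by backward induction. Fix also a *greedy* plan that always maximizes immediate reward.

**Claim.** *There are constants $C_t\ge1$ such that, for every viewer at $x=(s,t)$, its optimal stream is within $C_t\rho(x)$ of the greedy stream in every coordinate it sees.*

We use backward induction. All streams vanish at time $T+1$, so set $C_{T+1}=1$. Write $C=C_{t+1}$. Let $y^a$ be the stream of action $a$ followed by the viewer's optimal continuation, and let $\bar y^a$ be the stream of $a$ followed by the greedy plan. The induction hypothesis for $(\theta,\ell+1)$ gives
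$$|y_i^a-\bar y_i^a|\le C\rho(x)\qquad(1\le i\le\tau-\ell). \tag{5}$$
This is vacuous when $\ell=\tau$.

We next show that every viewer and all actions $a,b$ satisfy
$$|y_i^a-y_i^b|\le4C\rho(x)\qquad(1\le i\le\tau-\ell). \tag{6}$$
If $x$ is revealing, then $\rho(x)=1$ and (6) is trivial. Otherwise, consider a viewer $(\theta_0,0)$ with $\theta_0\in I$. Its continuations remain optimal throughout $I$, and the Q-difference between $a$ and $b$ is constant there. Linear independence forces its streams $y^a$ and $y^b$ to agree in coordinates $1,\dots,\tau$. By (5), $|\bar y_i^a-\bar y_i^b|\le2C\rho(x)$ in these coordinates. The greedy streams do not depend on the viewer, so applying (5) to an arbitrary viewer gives (6).

Now let $a$ be the viewer's best action and $b$ the greedy action. Since $d_\theta(\ell)>0$ and $d_\theta$ is nonincreasing, optimality of $a$ and (6) give
$$0\le R^a(x,b)-R^a(x,a)\le4TC\rho(x).$$
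In the other visible coordinates, (5) and (6) give $|y_i^a-\bar y_i^b|\le5C\rho(x)$. The claim follows with $C_t=5TC$.

Finally, apply (6) with $\ell=0$. On every piece, each Q-difference at $x$ has derivative at most $4CT^2\rho(x)$ in absolute value. By continuity, it is Lipschitz with this constant on $[0,1]$. The same holds for $\Delta_{d_\theta}(x,a)$, which is a maximum of Q-differences. ∎

### A.6 Proof of Theorem 7

We first record a consequence of Lemmas 5 and 6. Let $\bar\rho=\mathbb E\rho(x_0)$. Suppose that $H$ stays fixed and consists of at most $i+1$ intervals of total length at most $h$. Then on the episodes with $\bar\rho\le r$, the principal can achieve regret
$$O\big(i+1+(Nrh)^{1/3}\big). \tag{7}$$

To see this, let $G=\lceil(Nrh)^{1/3}\rceil$ and $F=i+1+G$. Let $E_j$ be a net of $H$ with radius $2^{-j}h/G$ and at most $F2^j$ points. Each point forecasts its own prices. By Lemma 6, (2) holds with $X=\emptyset$ and $L(x)=O(\rho(x)h/G)$. Every policy has $\mathbb E\rho(x_t)\le\bar\rho$, so $\Lambda=O(rh/G)$. Lemma 5 gives (7).

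**Hyperbolic and short-sighted agents.** Phase $i$ consists of the episodes that begin after exactly $i$ cuts. Put $r_i=N^{-1/4}\mu^{-i/2}$.

If $\bar\rho\ge r_i$, the principal forces a policy that reaches a revealing point with probability $\bar\rho$. At the first such point she probes and makes a cut. Each of these episodes has regret $O(1)$ and ends the phase with probability at least $r_i$. Their expected number in phase $i$ is at most $1/r_i$.

On the other episodes of the phase, she runs a fresh copy of the strategy giving (7), with $h=\mu^i$ and $r=r_i$. The regret of phase $i$ is therefore
$$O\big(N^{1/4}\mu^{i/2}+i+1+N^{1/4}\mu^{i/6}\big).$$
A phase with $r_i>1$ never ends, so there are $O(\log N)$ phases. The sum is $O(N^{1/4})$.

**Standard agents.** Suppose that $|H|>1/N$. At a nonrevealing point, let $\bar\Delta(x,a)$ be the constant value of $\Delta_{d_\theta}(x,a)$ on $I$. Let $\nu$ be the first time at a revealing point, or $T+1$ if there is none. The principal chooses a policy maximizing
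$$\mathbb E\Big[\sum_{t<\nu}\big(R^p-\bar\Delta\big)(x_t,a_t)+2(T+1)\mathbf 1\{\nu\le T\}\Big],$$
and we call the maximum $\widehat U$. She follows this policy, offering $\bar\Delta$ with priority in ties. At a revealing point she probes. After a refusal she removes $I$ from $H$, since every parameter in $I$ would have accepted. Either event is a cut and ends her nudging for the episode.

We show that $\widehat U\ge U_d$, even when the true parameter $\gamma$ lies outside $I$. By time consistency, a single policy $\pi_I$ is optimal for the agent from every point for all $\theta\in I$. Let $V_\theta^I(x)$ be its discounted value, and let $V_\theta(x)$ be the optimal discounted value. At a nonrevealing $x$, the polynomial
$$\theta\mapsto V_\theta^I(x)-R^a(x,a)-\theta\,\mathbb E[V_\theta^I(x')\mid x,a]$$
equals $\bar\Delta(x,a)$ on $I$, and hence everywhere.

Put $\varphi=V_\gamma-V_\gamma^I$. This function takes values in $[0,T+1]$ and vanishes at time $T+1$. The Bellman equation gives
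$$\Delta_d(x,a)=\bar\Delta(x,a)+\varphi(x)-\gamma\,\mathbb E\varphi(x')\ \ge\ \bar\Delta(x,a)+\varphi(x)-\mathbb E\varphi(x').$$
Telescoping up to $\nu$ shows that every policy satisfies
$$\mathbb E\sum_{t<\nu}\Delta_d(x_t,a_t)\ge\mathbb E\sum_{t<\nu}\bar\Delta(x_t,a_t)-(T+1)\Pr[\nu\le T].$$
The informed payoff from time $\nu$ onward is at most $(T+1)\mathbf 1\{\nu\le T\}$. Therefore $U_d\le\widehat U$.

Execution agrees with the plan until a cut, so the conditional expected regret of the episode is $O(\Pr[\text{cut}])$. At most $O(\log N)$ cuts occur before $|H|\le1/N$. For the remaining episodes, (7) with $r=1$ and $h=1/N$ gives regret $O(\log N)$. ∎

### A.7 Proof of Theorem 8

By (1), each Q-difference has the form $r+\lambda g(u)$. Here $r\in[-1,1]$ and the function $g$ are known, $|g|\le1$, and $g$ is $2$-Lipschitz in $\ell_1$. Below, $\lambda$ and $u$ denote the true scale and shape.

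Set $h=N^{-1/(2D+1)}$, $\epsilon_j=h2^{-j}$ and $\sigma_j=h2^j$. We will apply Lemma 5 with $F$ a sufficiently large constant multiple of $h^{-D}$.

For each level $j\le J$, let $\mathcal U_j$ be a maximal $\epsilon_j$-separated set of shapes of $\mathcal D$. It has $O(\epsilon_j^{-D})$ members. Let $v^*\in\mathcal U_j$ be nearest to $u$, so that
$$|\lambda g(u)-\lambda g(v^*)|\le2T\epsilon_j. \tag{8}$$
Separately at each level, keep an interval $I_v$ for every $v\in\mathcal U_j$, initially $[0,T]$. These intervals only shrink, and we maintain $\lambda\in I_{v^*}$.

**Exceptional points.** Declare a point exceptional if, for some level $j$, some Q-difference there and some $v\in\mathcal U_j$ satisfy
$$g(v)\ge\sigma_j\qquad\text{and}\qquad g(v)|I_v|>32T\epsilon_j.$$
Both orders of each pair of actions are included, which covers negative values of $g$.

For each $j$ and each $\sigma=2^l\sigma_j\le1$ with integer $l\ge0$, fix in advance a partition of $\mathcal U_j$ into $O(\sigma^{-D})$ cells of diameter at most $\sigma/4$. At an exceptional point, take a witness $(j,g,v)$ and the value $\sigma$ with $\sigma\le g(v)<2\sigma$. Let $Z$ be the corresponding cell containing $v$. Then $g\ge\sigma/2$ on $Z$.

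Call $v'\in Z$ *long* if $|I_{v'}|>16T\epsilon_j/\sigma$. The witness $v$ is long. Let $\zeta$ be a median of the numbers $g(v')\cdot\mathrm{midpoint}(I_{v'})$ over long $v'$, weighted by $|I_{v'}|$. Probe at threshold $r+\zeta$.

If the answer is $\lambda g(u)\ge\zeta$, remove from each long interval all $\lambda'$ with $\lambda'g(v')<\zeta-2T\epsilon_j$. Otherwise remove those with $\lambda'g(v')>\zeta+2T\epsilon_j$. By (8), the invariant $\lambda\in I_{v^*}$ is preserved.

**Counting probes.** For either answer, intervals carrying at least half of the total long length each lose at least
$$|I_{v'}|/2-4T\epsilon_j/\sigma\ge|I_{v'}|/4.$$
The total long length for $(j,\sigma,Z)$ thus falls to at most $7/8$ of its value. It never increases, and it exceeds $16T\epsilon_j/\sigma$ whenever this triple is used. Initially it is at most $T|Z|=O((\sigma/\epsilon_j)^T)$, by separation.

Each triple is therefore used $O(\log(2\sigma/\epsilon_j))=O(1+j+l)$ times. The total number of probes is at most
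$$\sum_{j,l\ge0}O\big((h2^{j+l})^{-D}(1+j+l)\big)=O(h^{-D}).$$

**Forecasters.** Divide $[0,T]$ into intervals $Y$ of length $4^{-j}$. A level-$j$ forecaster is a pair $(v,Y)$ with $v\in\mathcal U_j$. Before each episode, it picks $\lambda'\in Y\cap I_v$ and forecasts the prices obtained from (1) with weights $\lambda'v$. If the intersection is empty, it forecasts zero. There are at most $F2^{(D+2)j}$ such forecasters.

Let $e_j^*=(v^*,Y)$, where $\lambda\in Y$. Consider a Q-difference at a nonexceptional point. If $|g(v^*)|<\sigma_j$, then $|\lambda-\lambda'|\,|g(v^*)|\le4^{-j}\sigma_j=\epsilon_j$. Otherwise this quantity is at most $|I_{v^*}|\,|g(v^*)|\le32T\epsilon_j$. With (8), every Q-difference, and hence every price, is forecast to within $34T\epsilon_j$.

Thus (2) holds with $L=34Th$, and $\Lambda=O(h)$. Lemma 5 gives regret
$$O\big(h^{-D}+Nh^{D+1}\big)=O\big(N^{D/(2D+1)}\big).\qquad∎$$
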